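# On the Complexity of Weighted Low Rank Approximation with Few Weighted Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted low rank approximation with positive rational weights when the target rank is part of the input. Suppose that the weights differ from 1 only on $k$ lines (rows or columns). We give a deterministic algorithm that respects the target rank and comes within a factor $1+\varepsilon$ of the global minimum in time $2^{O(k^2\log^3(1/\varepsilon))}L^{O(k^8)}$, where $L$ is the input length. Under the exponential time hypothesis, the exponent $k^2\log^3(1/\varepsilon)$ is optimal up to an absolute constant for every fixed $k$. This holds already for the column-weighted problem of Dutta and Li. If arbitrary positive weights are allowed on a family of patterns that no bounded number of lines covers, then no constant factor is attainable in polynomial time unless P = NP.

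## 1. Introduction

Consider a matrix $A\in\mathbb R^{m\times n}$ and a target rank $r$. Write ${\rm r}(X)$ for the rank of $X$. By the Eckart–Young–Mirsky theorem, $\|A-X\|_F$ is minimized over ${\rm r}(X)\le r$ by the truncated singular value decomposition $H_r(A)$. Golub, Hoffman, and Stewart showed that a closed form survives when some columns have to be kept.

**Theorem 1.1** [11]. *Let $A=(A_1\;A_2)$, where $A_1$ has $k\le r$ independent columns. Then $\|A_2-X_2\|_F$ is minimized over ${\rm r}(A_1\;X_2)\le r$ by*
$$X_2=P_{A_1}A_2+H_{r-k}(P_{A_1}^\perp A_2),$$
*where $P_{A_1}$ and $P_{A_1}^\perp$ project onto the column space of $A_1$ and its orthogonal complement.*

Dutta and Li [8] replaced the constraint on $A_1$ by entrywise weights. Their problem is the case $W=(W_1\;\mathbb 1)$ of
$$\mathrm{OPT}=\min_{{\rm r}(X)\le r}\Phi(X),\qquad \Phi(X)=\|(A-X)\odot W\|_F^2, \tag{1.1}$$
where $\odot$ is the Hadamard product and $\mathbb 1$ has all entries equal to 1. It is used in background modeling [9]. Under a singular value gap, they proved that its solutions approach that of Theorem 1.1 as $W_1\to\infty$. They also gave an alternating algorithm, whose limits are stationary points under further assumptions. This leaves the question whether the special form of $W$ makes the *global* minimum computable.

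For general weights, (1.1) is NP-hard even for $r=1$ [10]. For weights of rank $s$, Razenshteyn, Song, and Woodruff [17] reach $(1+\varepsilon)\mathrm{OPT}$ in time exponential in $r^2s/\varepsilon$. Their result covers the weights of [8], but the time is exponential in the target rank even with one weighted column. The guarantees known to us that avoid this dependence change the problem. They add a regularizer [2], enlarge the rank and accept an additive error [14], or return a matrix that need not have low rank [19].

In this paper we remove the exponential dependence on $r$ without changing the problem, and we allow weighted rows as well as weighted columns. We also find the optimal dependence on $\varepsilon$ under the exponential time hypothesis. Finally, assuming P ≠ NP, we determine the families of patterns on which arbitrary positive weights admit an approximation scheme.

**Remark 1.2.** Several ingredients come from earlier work.

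- Eliminating the unweighted block by a Schur complement goes back to Demmel [7].
- Systems of few quadratic equations were solved by Barvinok [3] and by Grigoriev and Pasechnik [12]. Related arguments that pass from a semidefinite solution of high rank to a vector appear in [4].
- Rational approximation is used for low rank updates of matrix functions in [6], and the nodes in Lemma 3.2 are those of Newman [15].

Section 2 states the main results. The lower bounds and the classification are proved in Section 3. Section 4 presents and analyzes the algorithm. It is a complexity result, and we report no experiments. Whether the exponent of $L$ can be made independent of $k$ is left open.

## 2. Complexity of the problem as $\varepsilon\to0$

An instance consists of a rational matrix $A$, a positive rational matrix $W$, and an integer $r$. Its bit length is $L$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a rational matrix $X$ with ${\rm r}(X)\le r$ and $\Phi(X)\le(1+\varepsilon)\mathrm{OPT}$.

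A *pattern* is a finite set of matrix positions. Its *cover number* is the least number of lines containing it. The pattern of an instance is $\{(i,j):W_{ij}\ne1\}$.

**Theorem 2.1.** *If the pattern has cover number at most $k\ge1$, then an $\varepsilon$-solution can be computed deterministically in*
$$2^{O(k^2\log^3(1/\varepsilon))}\,L^{O(k^8)}$$
*bit operations.*

No spectral gap is assumed, and there is no restriction on $r$, on the condition number, or on the ratios of the weights.

We use the exponential time hypothesis (ETH) in the following form, equivalent to the usual one by [13]: for some $c_0>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{c_0\nu})$.

**Theorem 2.2.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $k\ge1$, no algorithm computes $\varepsilon$-solutions in time $2^{ck^2\log^3(1/\varepsilon)}L^{O(1)}$ for weights $(W_1\;\mathbb 1)$ with $k$ weighted columns. This holds even if $W_1$ has only two values, $1$ and an integer $\lambda$ depending on the instance.*

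**Theorem 2.3.** *Unless P = NP, no polynomial time algorithm solves (1.1) within a constant factor for square matrices with off-diagonal weights $1$ and arbitrary positive diagonal weights.*

Theorem 2.3 is close to known hardness results for minimum rank completion [16, 18], and we include a short proof of the form we need. It shows that Theorem 2.1 covers every family of patterns that can be covered. For a family $\mathcal C$ of patterns, let $\mathrm{WLR}(\mathcal C)$ be (1.1) restricted to instances whose pattern is contained in a member of $\mathcal C$ after renumbering rows and columns.

**Theorem 2.4.** *Let $\mathcal C$ contain patterns with arbitrarily many positions.*

*(i) If the cover numbers in $\mathcal C$ are bounded, then $\varepsilon$-solutions of $\mathrm{WLR}(\mathcal C)$ can be computed in time $2^{O(\log^3(1/\varepsilon))}L^{O(1)}$. Under ETH they cannot be computed in time $2^{o(\log^3(1/\varepsilon))}L^{O(1)}$.*

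*(ii) Otherwise $\mathrm{WLR}(\mathcal C)$ has no polynomial time constant factor approximation unless P = NP.*

**Remark 2.5.** (i) Scaling rows and columns extends Theorem 2.1 to positive weights that have rank one outside $k$ lines. It also shows that Theorem 2.2 persists when all entries of $W_1$ are required to be large. This does not conflict with the limit theorem of [8], in which $A$ is fixed.

(ii) The exponent 3 arises as follows. There are $\log(1/\varepsilon)$ relevant scales around the truncation point of the singular values. Each contributes $k^2\log(1/\varepsilon)$ quadratic forms, and each form matters to $\log(1/\varepsilon)$ bits.

## 3. Proofs of Theorems 2.2–2.4

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. Implied constants are absolute unless stated otherwise. We use freely that square roots, backward stable eigenvalue decompositions, and explicit bounded convex programs can be computed to a given number of bits in polynomial time.

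We start by packing a formula into few matrix equations.

**Lemma 3.1.** *Let a 3-CNF formula have $\nu$ clauses, let $1\le b\le\nu$, and put $T=k\nu2^b$. In time $T^{O(1)}$ one can either refute the formula or construct a number $\delta\in[T^{-O(1)},1]$ and $N=O(1+\nu/(bk^2))$ pairs of rational matrices*
$$0\preceq S_j\preceq I_d,\qquad 0\preceq G_j\preceq I_k,\qquad S_1=I_d,$$
*with the following properties. If the formula is satisfiable, some $V\in\mathbb R^{d\times k}$ satisfies $V^TS_jV=G_j$ for all $j$. Otherwise $\max_j\|V^TS_jV-G_j\|_F\ge\delta$ for every $V$.*

*Proof.* Split the clauses into $g=\lceil\nu/b\rceil$ groups of at most $b$ clauses. For each group, list the $M\le8^b$ assignments of its variables that satisfy it. If there are none, the formula is refuted. Otherwise introduce $\xi\in\mathbb R^M$, put $D=\operatorname{diag}(1,\dots,M)$, $e=\mathbb 1^T\xi$, $f=\mathbb 1^TD\xi$, and impose
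$$\xi^T\xi=1,\qquad e^2=1,\qquad \xi^TD\xi-ef=0,\qquad \xi^TD^2\xi-f^2=0 .$$
Every coordinate vector satisfies these equations. If they hold within $\delta_1\le1$, then $|f|,|ef|=O(M)$ and
$$\|(D-efI)\xi\|^2=f^2(1-e^2)+O(M^2\delta_1)=O(M^2\delta_1).$$
Hence $\xi$ is within $O(M\sqrt{\delta_1})$ of a signed coordinate vector, which selects an assignment.

For each variable in a group, take the sum of the coordinates of $\xi$ whose assignments make it true. Add one equation stating that the squared differences between sums belonging to the same variable add up to zero. For a suitable $\delta_1=T^{-O(1)}$, the modulus of each sum is within $1/4$ of the selected truth value, so the selected assignments are consistent.

Concatenate the vectors, divide by $\sqrt g$, and rescale the equations. We obtain $4g+1$ equations $x^TF_ix=c_i$ with $F_i$ symmetric and $\|F_i\|,|c_i|\le1$. They have a unit solution if the formula is satisfiable. Otherwise every $x$ violates one of them by at least $T^{-O(1)}$.

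Arrange these equations in batches indexed by the pairs $1\le a\le a'\le k$, padding with $0=0$. For each batch form a pair $(Q,C)$. The blocks $(a,a')$ and $(a',a)$ of $Q$ are the corresponding $F_i/k$, and the same entries of $C$ are $c_i/k$. Add the four pairs $(C\otimes I,C)$ with
$$C\in\{I,\ C',\ C'^2,\ C''\},\qquad C'=\operatorname{diag}(1,\dots,k)/k,\qquad C''=\mathbb 1\mathbb 1^T/k=C''^2 .$$
A unit solution $x$ gives the solution $V=I_k\otimes x$ of all equations $V^TQV=C$.

Conversely, suppose these equations hold within $3\delta$. For $C\in\{C',C''\}$, expanding the square gives
$$\|(C\otimes I)V-VC\|_F^2\le12\sqrt k\,\delta .$$
Write $V=\sum_iV_i\otimes e_i$ with $V_i\in\mathbb R^{k\times k}$. The left side equals $\sum_i\|CV_i-V_iC\|_F^2$. The commutator with $C'$ bounds the off-diagonal entries of $V_i$. The commutator with $C''$ then bounds the differences of its diagonal entries. Thus $\|V-I_k\otimes x\|_F\le(2k)^{O(1)}\sqrt\delta$ for some $x$. This $x$ solves the scalar equations within $(2k)^{O(1)}\sqrt\delta$, which forces satisfiability for a suitable $\delta=T^{-O(1)}$.

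Finally put $S_j=(I+Q)/2$ and $G_j=(I+C)/2$, listing the pair $(I,I)$ first. Errors of at most $\delta$ in the new equations give errors of at most $3\delta$ in the old ones. ∎

The next lemma tests $N$ equations at once with a loss of only $e^{-O(\sqrt N)}$. For $0\le j\le N$ let
$$\alpha_j=e^{-j/\sqrt N},\qquad \phi_j(y)=\frac{\alpha_j^2}{\alpha_j^2+y^2},\qquad \phi=1+\sum_{j=0}^N\phi_j\le N+2 .$$

**Lemma 3.2.** *For symmetric $k\times k$ matrices $\Delta_j\succeq-I$, put $E(y)=\sum_j\phi_j(y)\Delta_j/\phi(y)$ and*
$$J(\Delta)=\frac1\pi\int_0^\infty\big[\operatorname{tr}E(y)-\log\det(I+E(y))\big]\,dy .$$
*If $\max_j\|\Delta_j\|_F\ge\delta$, where $0<\delta\le1$, then*
$$J(\Delta)\ge\gamma:=\frac{\delta^2e^{-11\sqrt N}}{16(N+2)^2}.$$

*Proof.* The function $J$ is convex and nonnegative, and $J(0)=0$. We may therefore assume that $\max_j\|\Delta_j\|_F=\|\Delta_i\|_F=\delta$. Then $\|E\|<1$. Since $x-\log(1+x)\ge x^2/4$ on $(-1,1)$,
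$$J(\Delta)\ge\frac1{4\pi(N+2)^2}\int_0^\infty\Big\|\sum_j\phi_j\Delta_j\Big\|_F^2\,dy\ge\frac{\delta^2d_i^2}{4\pi(N+2)^2},$$
where $d_i$ is the distance in $L^2(0,\infty)$ from $\phi_i$ to the span of the other $\phi_j$.

The Gram matrix of the $\phi_j$ has entries $\frac\pi2(\alpha_i^{-1}+\alpha_j^{-1})^{-1}$. Cauchy's determinant formula gives
$$d_i^2=\frac{\pi\alpha_i}4\prod_{j\ne i}\tanh^2\frac{|i-j|}{2\sqrt N}\ge\frac\pi4e^{-\sqrt N}e^{-\pi^2\sqrt N}.$$
Here we used $\sum_{t\ge1}\log\coth\frac{t}{2\sqrt N}\le\sqrt N\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}4\sqrt N$. ∎

*Proof of Theorem 2.2.* We turn the system of Lemma 3.1 into an instance of (1.1).

**Step 1: a redundant equation.** Let
$$\kappa_j=\frac1\pi\int_0^\infty\frac{dy}{(\alpha_j^2+y^2)\phi(y)} .$$
These numbers increase with $j$. They satisfy
$$\frac1{2(N+2)}\le\kappa_j\le\frac1{2\alpha_j},\qquad \kappa_1-\kappa_0\ge\frac1{2(N+2)\sqrt N}.$$
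So the numbers $\beta_j=\alpha_j^2(\kappa_j-\kappa_1)/(\kappa_1-\kappa_0)$, $j\ge1$, are nonnegative and sum to at most $3N^3$.

Divide all $S_j$, all $G_j$, and $\delta$ by $3N^3$. Set $S_0=\sum_{j\ge1}\beta_jS_j$ and $G_0=\sum_{j\ge1}\beta_jG_j$. Both lie between $0$ and $I$, and the equation with $j=0$ follows from the others. Moreover,
$$\sum_{j=0}^N\kappa_j\alpha_j^2S_j=\kappa_1\sum_{j=0}^N\alpha_j^2S_j. \tag{3.1}$$
Let $\gamma$ be the constant of Lemma 3.2 for the new $\delta$.

**Step 2: a nuclear norm identity.** Put $p=(N+1)(d+k)$ and $\Lambda=\bigoplus_j\alpha_jI_{d+k}$. Let $U=U(V)\in\mathbb R^{p\times k}$ be the stack of the blocks
$$U_j=\alpha_j\begin{pmatrix}S_j^{1/2}V\\ (I-G_j)^{1/2}\end{pmatrix}.$$
Then $U_j^TU_j=\alpha_j^2(I+\Delta_j)$, where $\Delta_j=V^TS_jV-G_j\succeq-I$. Apply $\sqrt x=\frac1\pi\int_0^\infty\log(1+x/y^2)\,dy$ to $\Lambda^2+UU^T$ and to $\Lambda^2$. This gives
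$$\|(U\;\Lambda)\|_*-\operatorname{tr}\Lambda=\frac1\pi\int_0^\infty\log\det\big(I+U^T(\Lambda^2+y^2I)^{-1}U\big)dy=\frac1\pi\int_0^\infty\log\det\big(\phi\,(I+E)\big)dy .$$
Also $\frac1\pi\int_0^\infty\operatorname{tr}E\,dy=\sum_j\kappa_j\alpha_j^2\operatorname{tr}\Delta_j$. Together with (3.1), these identities yield
$$\Psi(V):=\kappa_1\sum_j\alpha_j^2\operatorname{tr}(V^TS_jV)-\|(U\;\Lambda)\|_*=\Psi_0+J(\Delta), \tag{3.2}$$
where
$$\Psi_0=\sum_j\kappa_j\alpha_j^2\operatorname{tr}G_j-\operatorname{tr}\Lambda-\frac k\pi\int_0^\infty\log\phi\,dy .$$

**Step 3: the instance.** Put
$$\rho=\frac{\gamma}{4p^3},\qquad m=2(k+p),\qquad r=m-p,\qquad \omega^2=\frac{\kappa_1}{\rho},\qquad \lambda=\Big\lceil\frac{2m}{\sqrt{\kappa_1\gamma}}\Big\rceil .$$
With $C=\operatorname{diag}(I_k,\rho\Lambda)$, define
$$M=\begin{pmatrix}I&C\\C&I\end{pmatrix},\qquad Y(V)=\begin{pmatrix}I_k\\ \rho U(V)\\0\end{pmatrix},\qquad A_1=Y(0),\qquad A_2=M^{1/2}.$$
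Note that $0\preceq M\preceq2I$. Write $Y(V)=A_1+\rho KV$, so that $K^TK=\sum_j\alpha_j^2S_j\succeq\alpha_1^2I/(3N^3)$. Consider the cost
$$\Phi(X)=\omega^2\|P_K(X_1-A_1)\|_F^2+\omega^2\lambda^2\|P_K^\perp(X_1-A_1)\|_F^2+\|X_2-A_2\|_F^2 .$$
Rotate the rows so that the column space of $K$ becomes a coordinate subspace, and multiply the first $k$ columns by $\omega$. This turns $\Phi$ into an instance of (1.1) of the required form.

For $X_1$ of rank $k$, Theorem 1.1 shows that the least admissible value of $\|X_2-A_2\|_F^2$ is the sum $h(X_1)$ of the $p+k$ smallest eigenvalues of $P_{X_1}^\perp MP_{X_1}^\perp$. The complement of $Y(V)$ has the orthonormal basis $\operatorname{diag}(O,I_{k+p})$, where
$$O=\begin{pmatrix}-\rho U^T\\ I_p\end{pmatrix}(I+\rho^2UU^T)^{-1/2}.$$
In this basis, the compression of $M$ has identity diagonal blocks and off-diagonal block $O^TC$. Its $p$ smallest eigenvalues are $1-\sigma_i(O^TC)$. Hence
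$$h(Y(V))=p-\rho\,\big\|(I+\rho^2UU^T)^{-1/2}(U\;\Lambda)\big\|_* . \tag{3.3}$$
In particular $\mathrm{OPT}\le h(Y(0))\le p$.

**Step 4: the gap.** Suppose the formula is satisfiable. Take $V$ with $\Delta=0$ and $X_1=Y(V)$. Then $\|U\|^2\le p$ and $\|(U\;\Lambda)\|_*\le p^2$. By (3.2) and (3.3),
$$\mathrm{OPT}\le p+\rho\Psi_0+\rho^3p^3\le p+\rho\Psi_0+\rho\gamma/4. \tag{3.4}$$

Suppose it is unsatisfiable. For any feasible $X$, write $X_1=Y(V)+Z$ with $Z=P_K^\perp(X_1-A_1)$. We claim that
$$\|X_2-A_2\|_F^2\ge h(Y(V))-2m\|Z\|.$$
If $\|Z\|>1/2$, the right side is negative. Otherwise $\sigma_{\min}(Y(V))\ge1$ shows that $X_1$ has rank $k$ and that $\|P_{X_1}-P_{Y(V)}\|\le\|Z\|$. Each of the $m/2$ eigenvalues in $h$ then moves by at most $4\|Z\|$, which proves the claim. By (3.2), (3.3), and Lemma 3.2,
$$\Phi(X)\ge p+\rho\Psi(V)+\omega^2\lambda^2\|Z\|^2-2m\|Z\|\ge p+\rho\Psi_0+3\rho\gamma/4. \tag{3.5}$$

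**Step 5: precision and size.** All the data can be computed to any number of bits in polynomial time. For the integrals, let $\alpha=(\alpha_j)$ and $\Sigma=\operatorname{diag}(\alpha_j^2)+\alpha\alpha^T$. Then
$$\kappa_j=\frac{(\Sigma^{-1/2}\alpha)_j}{2\alpha_j},\qquad \frac1\pi\int_0^\infty\log\phi\,dy=\operatorname{tr}\Sigma^{1/2}-\sum_j\alpha_j .$$
Since $\sqrt{\mathrm{OPT}}$ is $\lambda$-Lipschitz in the data matrix, we can round that matrix while changing OPT by at most $\rho\gamma/16$. An $\varepsilon$-solution with $\varepsilon\le\rho\gamma/(16p)$ then distinguishes (3.4) from (3.5).

Choose $b=\lceil(\nu/k^2)^{1/3}\rceil$. For fixed $k$ and large $\nu$ we have $N=O(b^2)$ and $\log T=O(b)$. So $1/\varepsilon$, $L$, and the construction time are all $2^{O(b)}$. The algorithm in the statement would decide the formula in time
$$2^{O(ck^2b^3)+O_k(b)}=2^{O(c\nu)+o(\nu)}.$$
This contradicts ETH when $c$ is a sufficiently small absolute constant. ∎

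*Proof of Theorem 2.3.* We reduce from Partition. Given positive integers $c_1,\dots,c_t$, it asks for signs with $\sum_i\pm c_i=0$. Let $P$ have the rows $p_0=(1,1)$, $p_i=(\xi_i,1)$, and $p_i'=(1,\xi_i')$. Write the equations
$$\eta_ip_i-p_i'=0,\qquad p_i+p_i'+a_ip_0=0,\qquad \sum_ic_ip_i=\Big(0,\sum_ic_i\Big)$$
as $QP=C$. Each of the $4t$ unknowns occupies exactly one entry of $P$ or $Q$.

A partition gives a solution with all unknowns in $[-2,2]$. Conversely, let $e=1/(2+3\sum_i c_i)$ and suppose $\|C-QP\|\le e$. Then $|\xi_i^2-1|\le e+3e|\xi_i|$, so $\big||\xi_i|-1\big|\le3e$. The signs of the $\xi_i$ therefore form a partition.

Let $D$ be the diagonal matrix of the unknowns. With constant $M_0,U,V$, write
$$\begin{pmatrix}I&P\\Q&C\end{pmatrix}=M_0+UDV^T,\qquad A(D)=\begin{pmatrix}D&I&0\\I&0&V^T\\0&U&M_0\end{pmatrix},$$
and pad $A(D)$ with zero columns to make it square. Its leading block of order $r=10t+1$ has determinant $\pm1$ and Schur complement $C-QP$. The inverse of that block has norm at most $\|A(D)\|^{r-1}$. If there is no partition, block elimination gives
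$$\sigma_{r+1}(A(D))\ge \tfrac e4\,\|A(D)\|^{-3r}\quad\text{for every }D. \tag{3.6}$$

Take $A=A(0)$, with weight $w$ on the first $4t$ diagonal entries and weight 1 elsewhere. A partition gives $\mathrm{OPT}\le16tw^2$. Now fix a factor $K$. Any $X$ with $\Phi(X)\le16Ktw^2$ is within $4w\sqrt{Kt}$ of some $A(D)$ with $\|D\|\le4\sqrt{Kt}$. For a sufficiently small $w$ of polynomial bit length, (3.6) shows that such an $X$ has rank greater than $r$ unless a partition exists. ∎

*Proof of Theorem 2.4.* The upper bound in (i) is Theorem 2.1. If the cover numbers are bounded and the sizes are not, the patterns contain arbitrarily many positions in a single line. So Theorem 2.2 with $k=1$ applies, after transposing if necessary. In case (ii), König's theorem gives arbitrarily many positions in distinct rows and columns, and Theorem 2.3 applies. ∎

## 4. The algorithm

We will show that the optimal error on the unweighted block is nearly determined by few quadratic forms in the weighted lines. Most of these forms are bounded and are needed only approximately. The interaction of the weighted rows with the weighted columns adds at most $k^2$ bilinear forms of uncontrolled norm, and we match those exactly.

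### 4.1. Systems of quadratic equations

We quote two results. In both, the data are rational, and the stated time is multiplied by a fixed polynomial in their bit length.

**Lemma 4.1** [12, Theorem 1.2]. *Let $Q:\mathbb R^d\to\mathbb R^N$ have components of degree at most 2, and let $p$ be a polynomial of degree at most $e$. In time $(ed)^{O(N)}$ one can decide whether $p(Q(x))=0$ has a real solution, and find one as a vector of algebraic numbers.*

**Lemma 4.2** [5, Chapter 13]. *The sign vectors attained on $\mathbb R^v$ by $S$ polynomials of degree at most $e$ can be listed in time $(Se)^{O(v)}$.*

Slack variables and sums of squares extend Lemma 4.1 to a bounded number of equations and weak inequalities. Our first step removes $N$ from the exponent of $d$ when an approximate solution suffices.

**Theorem 4.3.** *Let $Q_1,\dots,Q_N$ be rational symmetric $d\times d$ matrices of norm at most 1. Put $q(x)=(x^TQ_jx)_j$ and let $0<\eta\le1/2$. In time $(N/\eta)^{O(N)}$, times a fixed polynomial in the input length, one can compute a list of rational vectors with the following property. For every $\|x\|\le1$, some listed $y$ satisfies $\|q(y)-q(x)\|\le\eta$.*

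*Proof.* It suffices to obtain an error $O(\eta)$. Let $D=\lceil N/\eta^2\rceil$, and pad with zero coordinates so that $d>D$. Put
$$\mathcal X=\{X:0\preceq X\preceq I/D,\ \operatorname{tr}X\le1\},\qquad q[X]=(\operatorname{tr}Q_jX)_j,\qquad \mathcal K=q[\mathcal X].$$
For $\|\theta\|\le1$, let $Q_\theta=\sum_j\theta_jQ_j$ and $\beta(\theta)=\max\{0,\lambda_D(Q_\theta)\}$, with eigenvalues in decreasing order. Taking $X=0$, or $1/D$ times the projector onto $D$ leading eigenvectors, we get
$$\max_{c\in\mathcal K}\theta^Tc\ge\beta(\theta). \tag{4.1}$$

Fix $x$. Let $\chi$ be 0 on $(-\infty,\eta]$, 1 on $[2\eta,\infty)$, and affine in between. Define
$$u_\theta=\chi(Q_\theta-\beta(\theta)I)\,x,\qquad c_\theta=q(x)-q(u_\theta).$$
Both depend continuously on $\theta$. The spectral theorem gives $\theta^Tc_\theta\le\beta(\theta)+2\eta$.

We claim that $\operatorname{dist}(c_\theta,\mathcal K)\le2\eta$ for some $\theta$. If not, send $\theta$ to the unit vector pointing to $c_\theta$ from its nearest point in $\mathcal K$. This is a continuous map of the unit ball into itself, so it has a fixed point by Brouwer's theorem. At that point (4.1) gives $\theta^Tc_\theta>\beta(\theta)+2\eta$, a contradiction. Fix $\theta$ as in the claim.

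The algorithm runs through an $\eta^2/(8N)$-net of parameters $\hat\theta$. For each, it computes a rational subspace $\mathcal V$ spanned by $D$ leading eigenvectors of a symmetric matrix within $\eta^2/(8\sqrt N)$ of $Q_{\hat\theta}$. The vector $u_\theta$ involves only eigenvalues above $\lambda_D(Q_\theta)+\eta$. So, for the nearest $\hat\theta$, the Davis–Kahan theorem gives $\operatorname{dist}(u_\theta,\mathcal V)\le\eta/(2\sqrt N)$. Projecting $u_\theta$ onto $\mathcal V$ thus changes $q$ by at most $\eta$.

For every $\mathcal V$ and every pair $c,c'$ in an $\eta$-net of $[-1,1]^N$, do the following.

1. Use Lemma 4.1 to find $u\in\mathcal V$ with $\|u\|\le1$ and $\|q(u)-c\|\le2\eta$, if there is one, and round it. The factor in the running time is $D^{O(N)}$.
2. By convex programming, find a rational $F$ with $FF^T\in\mathcal X$ and $\|q[FF^T]-c'\|\le\operatorname{dist}(c',\mathcal K)+\eta$.
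3. List $u+F\xi$ for all $\xi$ in a four-wise independent family of sign vectors of polynomial size [1].

Averaging over $\xi$, we have
$$\mathbb E\,\|q(u+F\xi)-q(u)-q[FF^T]\|^2\le\sum_j\big(4\|F^TQ_ju\|^2+2\|F^TQ_jF\|_F^2\big)=O(N/D)=O(\eta^2).$$
Take $c$ nearest to $q(u_\theta)$ and $c'$ nearest to the projection of $c_\theta$ onto $\mathcal K$. Then some listed vector has error $O(\eta)$. ∎

Next let $b$ be a bilinear map into $\mathbb R^s$, and write $b(x)=b(u,v)$ for $x=(u,v)$. The following lemma finds coordinates in which $b$ is bounded apart from a part of low rank, and in which small errors can be repaired.

**Lemma 4.4.** *Let $\mathcal L=\mathcal L'\times\mathcal L''$ be a product of subspaces, and let $\zeta>0$. There is an invertible $s\times s$ matrix $\Omega$ with the following properties.*

*(i) Each component of $\Omega b$, restricted to $\mathcal L$, has at most $2s^2$ singular values greater than 1.*

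*(ii) Let $x$ be any point, not necessarily in $\mathcal L$. Let $c\in\mathbb R^s$ and $\kappa=8^s\|\Omega c\|$. Then some $z\in\mathcal L$ satisfies $\|z\|^2\le\kappa$ and $\|b(x+z)-b(x)-c\|\le\kappa\zeta$.*

*Proof.* Let $\sigma(\pi)$ be the $(2s^2+1)$st singular value of $\pi^Tb$ on $\mathcal L$, or zero if there is none. Choose the rows of $\Omega$ in the compact set $\{\pi:\sigma(\pi)\le1,\ \zeta\|\pi\|\le1\}$ so as to maximize $|\det\Omega|$. Then (i) holds. By Cramer's rule and homogeneity,
$$\max\{\sigma(\Omega^Ty),\ \zeta\|\Omega^Ty\|\}\ge\|y\|_\infty\quad\text{for all }y. \tag{4.2}$$

Put $(u_0,v_0)=x$. For $t=1,\dots,s$, let $\mathcal B_t$ consist of the ball of radius $\zeta$ together with all values $b(u,v)$ such that
$$(u,v)\in\mathcal L,\qquad \|u\|,\|v\|\le1,\qquad b(u,v_j)=b(u_j,v)=0\quad(0\le j<t).$$
Choose $c_t\in\mathcal B_t$ to maximize the distance from $\Omega c_t$ to the span of the earlier $\Omega c_j$. Let $(u_t,v_t)$ be a pair producing $c_t$, or $(0,0)$ if $c_t$ is taken from the ball.

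At most $s^2$ linear conditions are imposed on each factor. Apply (4.2) to a unit vector orthogonal to the earlier span. It shows that each maximal distance is at least $s^{-1/2}$. Since the sets $\mathcal B_t$ decrease, the triangular QR factor of $(\Omega c_1\cdots\Omega c_s)$ satisfies $|r_{jt}|\le r_{jj}$. Back substitution gives
$$c=\sum_ta_tc_t,\qquad \sum_t|a_t|\le2^s\sqrt s\,\|\Omega c\| .$$
Take $z=\sum_t\sqrt{|a_t|}\,(\operatorname{sgn}(a_t)u_t,v_t)$. All cross terms in $b(x+z)$ vanish, and $\|z\|^2\le2s\sum_t|a_t|\le\kappa$. Only the $c_t$ taken from the ball contribute to the error. ∎

**Theorem 4.5.** *For $R\in\mathbb R^e$, let $\mathcal A_R=\mathcal A_R'\times\mathcal A_R''$, where each factor is the graph of an affine map whose coefficients are affine in $R$. Let $b$ be bilinear in the two factors, with values in $\mathbb R^s$, and let $q$ and $\eta$ be as in Theorem 4.3. Suppose the data are rational, of bit length $L$. In time*
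$$(2^sN/\eta)^{O(N+s)}\,(2^sL/\eta)^{O(e+s^3)}$$
*one can compute a list with the following property. For every $R$ and every $x_*\in\mathcal A_R$ with $\|x_*\|\le1$, there are $x\in\mathcal A_R$ and a listed $\hat x$ such that*
$$b(x)=b(x_*),\qquad \|q(x)-q(x_*)\|\le\eta,\qquad \|x-\hat x\|\le\eta .$$

*Proof.* **A family of subspaces.** Let $\mathcal L_R$ be the direction space of $\mathcal A_R$, let $\Pi$ be its orthogonal projector, and let $a$ be the point of least norm in $\mathcal A_R$. For an $s\times s$ matrix $\Omega$, write $(\Omega b(x))_i=x^TP_ix$ with $P_i$ symmetric, and define
$$Tw=(\Pi P_i\Pi w,\ a^TP_i\Pi w)_{i\le s}.$$
With $\mathbf m(\xi)=(1,\xi,\xi^2,\dots)^T$, put
$$x_0=a+\Pi\sum_{t=1}^{5s^3}c_t\operatorname{adj}(T^TT-\lambda_tI)\,\mathbf m(\xi_t),$$
$$\mathcal G_\omega=\{(\sigma,\sigma x_0,w,Tw):\sigma\in\mathbb R,\ w\in\mathcal L_R\}.$$
Here $\omega=(R,\Omega,(c_t,\lambda_t,\xi_t)_t)$ consists of $O(e+s^3)$ real parameters.

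On ambient vectors $g=(\sigma,x',w,(t_i,t_i')_i)$, consider the quadratic forms
$$\sigma^2,\qquad q_j(x'+w),\qquad \psi_i(g)=2\sigma t_i'+(2x'+w)^Tt_i. \tag{4.3}$$
They have norm $O(1)$ and do not depend on $\omega$. If $g\in\mathcal G_\omega$ and $\sigma=1$, then $x_0=a+\Pi x_0$ gives
$$\psi(g)=\Omega\big(b(x_0+w)-b(x_0)\big). \tag{4.4}$$

**The list.** Let $\delta=\eta^2/(C^sN)$, where $C$ is a large absolute constant. The entries of the projector $\Pi_\omega$ onto $\mathcal G_\omega$ lie in $[-1,1]$. They are rational functions of $\omega$ of degree $L^{O(1)}$, and their denominators can be taken to be positive Gram determinants. Compare every entry with every point of a fine grid in $[-1,1]$, using Lemma 4.2. This gives $(L/\delta)^{O(e+s^3)}$ rational matrices $\hat\Pi$ such that every $\Pi_\omega$ is within $\delta$ of one of them.

For each $\hat\Pi$, apply Theorem 4.3, rescaled to the ball $\|y\|^2\le s+4$ and to accuracy $\delta$. Use the form $\|y\|^2$ and the forms (4.3) evaluated at $\hat\Pi y$. For each output $y$, list the sums $x'+w$ belonging to $\pm\hat\Pi y$. The running time is as stated.

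**Correctness.** Fix $R$, $x_*$, and $\zeta>0$, and take $\Omega$ from Lemma 4.4. By part (i), $\|Tw\|^2\le s\|w\|^2$ on a subspace of codimension at most $s(4s^2+1)$. So the eigenvalues of $T^TT$ above $s$ span a space $\mathcal V\subseteq\mathcal L_R$ of dimension at most $5s^3$.

A spectral projector of $T^TT$ is a limit of multiples of $\operatorname{adj}(T^TT-\lambda I)$, and the vectors $\mathbf m(\xi)$ span the whole space. Hence the remaining parameters can be chosen to bring $x_0$ arbitrarily close to $a+P_{\mathcal V}x_*$. With $w_*=x_*-x_0$, we can therefore arrange that
$$g_*=(1,x_0,w_*,Tw_*)\in\mathcal G_\omega,\qquad \|g_*\|^2\le s+4 .$$

Take $\hat\Pi$ within $\delta$ of $\Pi_\omega$, and let $y$ be the output corresponding to $g_*$. The values of the forms (4.3) at $\Pi_\omega y$ and at $g_*$ differ by $O(s\delta)$. Divide $\Pi_\omega y$ by its first coordinate, which is $\pm1+O(s\delta)$. By (4.4), we obtain a point $x^\circ=x_0+w\in\mathcal A_R$ and a listed $\hat x$ with
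$$\|x^\circ-\hat x\|,\quad \|q(x^\circ)-q(x_*)\|_\infty,\quad \|\Omega(b(x^\circ)-b(x_*))\|\ \le\ (2s)^{O(1)}\delta .$$

Lemma 4.4(ii) moves $x^\circ$ by at most $2^{O(s)}\sqrt\delta$ to a point $x\in\mathcal A_R$ with $\|b(x)-b(x_*)\|\le\zeta$. This point satisfies both required inequalities. The list is finite and does not depend on $\zeta$. Letting $\zeta\to0$ along a convergent subsequence gives $b(x)=b(x_*)$. ∎

### 4.2. The error on the unweighted block

We may assume $1\le r<{\rm r}(A)$. Adding zero lines of weight 1 does not change OPT. So, after permuting, let $A=(A_{ij})_{i,j=1,2}$ be $n\times n$ with $n\ge2k$, where $A_{11}$ is $k\times k$ and $W_{22}=\mathbb 1$. Put $B=A_{22}$ and $\ell=\min\{k,r\}$.

Take $Y,Z\in\mathbb R^{(n-k)\times\ell}$, $R_1,R_2^T\in\mathbb R^{\ell\times k}$, and an invertible $\Theta\in\mathbb R^{\ell\times\ell}$. Define
$$S=B-Y\Theta^{-1}Z^T,\qquad X=\begin{pmatrix}R_2\Theta R_1&R_2Z^T\\YR_1&Y\Theta^{-1}Z^T+H_{r-\ell}(S)\end{pmatrix}. \tag{4.5}$$
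Then ${\rm r}(X)\le r$, and the squared error on the unweighted block is
$$h=\sum_{j>r-\ell}\sigma_j(S)^2 .$$

Conversely, consider a generic matrix of rank $r$. Let $\Theta$ be its leading $\ell\times\ell$ block, $Y$ the first $\ell$ columns of $X_{21}$, and $Z^T$ the first $\ell$ rows of $X_{12}$. Its first $k$ rows and columns have the form in (4.5), and $X_{22}-Y\Theta^{-1}Z^T$ has rank at most $r-\ell$. So matrices (4.5) with $Y,Z$ of full rank have cost arbitrarily close to OPT.

Introduce
$$\mathbf B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}Y&0\\0&Z\end{pmatrix},\qquad \boldsymbol\Theta=\begin{pmatrix}0&\Theta^T\\ \Theta&0\end{pmatrix},$$
$$F(z)=\boldsymbol\Theta-\mathbf Y^T(\mathbf B-z)^{-1}\mathbf Y .$$
The matrix $\mathbf S=\mathbf B-\mathbf Y\boldsymbol\Theta^{-1}\mathbf Y^T$ has eigenvalues $\pm\sigma_j(S)$. The symmetric matrix $\operatorname{Re}F(i)$ has zero diagonal blocks, and its lower left block is
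$$\Theta-b,\qquad b=Z^TB^T(I+BB^T)^{-1}Y. \tag{4.6}$$
The matrix $-\operatorname{Im}F(i)=\mathbf Y^T(I+\mathbf B^2)^{-1}\mathbf Y$ is block diagonal.

The substitution
$$(Y,Z,\Theta,R_1,R_2)\to(YG_1,\ ZG_2,\ G_2^T\Theta G_1,\ G_1^{-1}R_1,\ R_2G_2^{-T})$$
preserves $X$ and acts on $F$ by a block diagonal congruence. If $Y,Z$ have full rank, one such congruence gives $F(i)=C-iI$ with $C$ real. A second one, by $(I+C^2)^{-1/4}$, makes $F(i)$ unitary. We then call $(Y,Z,\Theta)$ *normalized*.

**Lemma 4.6.** *There are $\eta=(\varepsilon/k)^{O(1)}$ and $O(k/\varepsilon)$ explicit families $\mathcal F$ with the following properties. Each family consists of $O(\log^2(k/\varepsilon))$ rational functions with rational coefficients, all satisfying $|f(\mu)|\le1/(1+\mu^2)$ on $\mathbb R$. For every normalized $(Y_*,Z_*,\Theta_*)$ with $h_*\le1$, there is a family $\mathcal F$ such that the conditions*
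$$\|\operatorname{Re}F(i)-\operatorname{Re}F_*(i)\|\le\eta,\qquad \|\mathbf Y^Tf(\mathbf B)\mathbf Y-\mathbf Y_*^Tf(\mathbf B)\mathbf Y_*\|\le\eta\quad(f\in\mathcal F) \tag{4.7}$$
*imply $h\le h_*+\varepsilon$.*

*Proof.* **Four thresholds suffice.** Let $p$ be the number of terms in $h$, and put
$$g(t)=pt-\sum_j\big(t-\sigma_j(S)^2\big)_+ .$$
This function is concave, has integer slopes, and has maximum $h$. The corresponding function $g_*$ has a maximizer $t_*\in[0,1]$. Let $\delta=1/\lceil2k/\varepsilon\rceil$ and $j_0=\lfloor t_*/\delta\rfloor$. The family will depend only on $j_0$. We will prove that
$$|g(t)-g_*(t)|<\delta/2\quad\text{for }t\in\{(j_0-1)\delta,\ j_0\delta,\ (j_0+1)\delta,\ (j_0+2)\delta\}. \tag{4.8}$$

Assume (4.8). To the left of these four points the slopes of $g$ exceed $-1$, so they are nonnegative. Similarly, the slopes to the right are nonpositive. Thus $g$ attains its maximum within $\delta/2$ of one of the four points. Since ${\rm r}(S-S_*)\le2k$, interlacing shows that $g-g_*$ is $2k$-Lipschitz. Hence $h\le h_*+\delta/2+k\delta\le h_*+\varepsilon$.

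**A contour integral.** Inequality (4.8) is trivial for $t\le0$. Let $t=\tau^2\in(0,2]$, and let $\Gamma$ be the rectangle with corners $\pm\tau\pm i$. Then
$$2\big(g_*(t)-g(t)\big)=\frac1{2\pi i}\oint_\Gamma(\tau^2-z^2)\operatorname{tr}\big[(z-\mathbf S)^{-1}-(z-\mathbf S_*)^{-1}\big]dz. \tag{4.9}$$
Any singularities at $\pm\tau$ are removable. The difference of the resolvents has rank at most $4k$ and norm at most $2/|\operatorname{Im}z|$. So, for small $\gamma>0$, the part of $\Gamma$ with $|\operatorname{Im}z|<\gamma$ contributes $O(k\gamma)$. On the rest of $\Gamma$ we use
$$\det(\mathbf S-z)=\det(\mathbf B-z)\det F(z)/\det\boldsymbol\Theta .$$
It shows that the trace in (4.9) equals $\operatorname{tr}(F^{-1}F'-F_*^{-1}F_*')$.

**Bounds for $F_*$.** Put
$$f_z(\mu)=\frac1{\mu-z}-\frac\mu{1+\mu^2}=\frac1{1+\mu^2}\Big(z+\frac{1+z^2}{\mu-z}\Big).$$
Then $F(z)=\operatorname{Re}F(i)-\mathbf Y^Tf_z(\mathbf B)\mathbf Y$. For $|z|\le4$ and $|\operatorname{Im}z|\ge\gamma/2$ we have $(1+\mu^2)|f_z(\mu)|\le40/\gamma$. Since $\|F_*(i)\|=1$, this gives $\|F_*(z)\|=O(1/\gamma)$. By the Woodbury formula,
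$$F_*(z)^{-1}=\boldsymbol\Theta_*^{-1}+\boldsymbol\Theta_*^{-1}\mathbf Y_*^T(\mathbf S_*-z)^{-1}\mathbf Y_*\boldsymbol\Theta_*^{-1}.$$
Up to sign, this function has the same form as $F_*$, and it also has norm 1 at $i$. Hence $\|F_*(z)^{-1}\|=O(1/\gamma)$ in the same region.

**The family.** Cover the part of $\Gamma$ with $|\operatorname{Im}z|\ge\gamma$ by $O(\log(1/\gamma))$ discs $|z-z_a|\le\varrho_a/4$, where $\varrho_a=|\operatorname{Im}z_a|/2$. Take the centers rational, with $|z_a|\le2$ and $|\operatorname{Im}z_a|\ge\gamma$. Expand
$$f_z=\frac{40}\gamma\sum_{j\ge0}f_{aj}\Big(\frac{z-z_a}{\varrho_a}\Big)^j .$$
Cauchy's estimate gives $|f_{aj}(\mu)|\le1/(1+\mu^2)$. Let $\mathcal F$ consist of $1/(1+\mu^2)$ and the real and imaginary parts of the $f_{aj}$ with $j\le\lceil\log_2(1/\eta)\rceil$, for each positive threshold in (4.8).

Under (4.7), the differences $\mathbf Y^Tf_{aj}(\mathbf B)\mathbf Y-\mathbf Y_*^Tf_{aj}(\mathbf B)\mathbf Y_*$ have norm at most $2\eta$ for these $j$, and at most 3 for all $j$. So $\|F-F_*\|=O(\eta/\gamma)$ for $|z-z_a|\le\varrho_a/2$. On the covering discs, Cauchy's estimate gives
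$$\|F'-F_*'\|=O(\eta/\gamma^2),\qquad \|F_*'\|=O(1/\gamma^2).$$
Take $\eta=\gamma^6$. Then $\|F^{-1}-F_*^{-1}\|=O(\eta/\gamma^3)$, and the trace in (4.9) is $O(k\eta/\gamma^5)=O(k\gamma)$. Choosing $\gamma$ to be a small constant multiple of $\delta/k$ proves (4.8). ∎

### 4.3. Optimization procedure

Write $Y=(I\;B)\tilde Y$ and $Z=(I\;B^T)\tilde Z$. For $R=(R_1,R_2)$, let $\mathcal A_R$ consist of the points $x=((\tilde Y,E),(\tilde Z,E'))$ with
$$E=(YR_1-A_{21})\odot W_{21},\qquad E'=(R_2Z^T-A_{12})\odot W_{12}.$$
Let $b(x)$ be the bilinear map in (4.6). For a family $\mathcal F$, let $q(x)$ consist of $\|x\|^2$, of $\|E\|_F^2+\|E'\|_F^2$, and of the entries of $\mathbf Y^Tf(\mathbf B)\mathbf Y$ for $f\in\mathcal F$. These forms have norm at most 1, because $|f(\mu)|\le1/(1+\mu^2)$. Let $\eta'$ be a small constant multiple of $\min\{\eta,\varepsilon\}/k^2$.

**Algorithm 1.** Run Steps 1–3 for each scaling $A\to2^jA$ with $|j|\le L^{O(1)}$ and for each family $\mathcal F$ of Lemma 4.6.

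1. Compute the list of Theorem 4.5, rescaled to the ball $\|x_*\|\le2k$ and to accuracy $\eta'$.
2. Run through each listed $\hat x$, each $\hat C$ in an $\eta'$-net of $[-1,1]^{\ell\times\ell}$, and each $c\in\varepsilon\mathbb Z\cap[0,2]$. Search for $R$, an invertible $\Theta$, and $x\in\mathcal A_R$ such that
$$\|x-\hat x\|\le\eta',\qquad \|\Theta-b(x)-\hat C\|_F\le\eta',\qquad \|(R_2\Theta R_1-A_{11})\odot W_{11}\|_F^2\le c. \tag{4.10}$$
3. If a solution exists, round $R,\Theta,\tilde Y,\tilde Z$ so that $\Theta$ remains invertible and (4.10) holds with $2\eta'$ and $c+\varepsilon$. Form (4.5), replacing $H_{r-\ell}(S)$ by a rational matrix of rank at most $r-\ell$ whose squared distance from $S$ is at most $h+\varepsilon$.

Undo the scalings and the padding, and return the candidate of least cost.

### 4.4. Accuracy and complexity of the algorithm

*Proof of Theorem 2.1.* A cover of minimum size can be found by bipartite matching. Since
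$$\min_{i,j}W_{ij}^2\;\sigma_{r+1}(A)^2\le\mathrm{OPT}\le\|A\odot W\|_F^2,$$
we have $|\log\mathrm{OPT}|\le L^{O(1)}$. So one of the scalings gives $1/8<\mathrm{OPT}\le1/2$. For this scaling, choose $X_*$ of the form (4.5), with a normalized triple, such that $\Phi(X_*)\le\mathrm{OPT}+\varepsilon\le1$. Take the family that Lemma 4.6 provides for it.

Put $\tilde Y_*=(I\;B)^T(I+BB^T)^{-1}Y_*$, and define $\tilde Z_*$ in the same way. Normalization gives $\|\tilde Y_*\|,\|\tilde Z_*\|\le1$. Hence the corresponding point $x_*\in\mathcal A_{R_*}$ satisfies $\|x_*\|^2\le2k+1\le4k^2$. Normalization also gives $\|\Theta_*-b(x_*)\|\le1$.

By Theorem 4.5, there are $x\in\mathcal A_{R_*}$ and a listed $\hat x$ with
$$b(x)=b(x_*),\qquad \|q(x)-q(x_*)\|\le\eta',\qquad \|x-\hat x\|\le\eta' .$$
Take $\hat C$ nearest to $\Theta_*-b(x_*)$. Take $c$ to be the cost of $X_*$ on the upper left block, rounded up to the grid. Because $b$ is matched exactly, $(R_*,\Theta_*,x)$ solves (4.10). So Step 2 finds a solution.

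After rounding, that solution has its point within $3\eta'$ of $x$. Each of its values of $q$ is therefore within $O(k\eta')$ of the value at $x_*$. Its matrix $\Theta-b$ is within $3\eta'$ of $\Theta_*-b(x_*)$. Thus (4.7) holds, and $h\le h_*+\varepsilon$. The costs on the other three blocks exceed those of $X_*$ by $O(\varepsilon)$ in total. The candidate has rank at most $r$ and cost at most
$$\mathrm{OPT}+O(\varepsilon)=(1+O(\varepsilon))\,\mathrm{OPT}.$$
Running the algorithm with a small constant multiple of $\varepsilon$ gives an $\varepsilon$-solution.

It remains to count operations. Let $D_j$ be the diagonal matrix formed from column $j$ of $W_{21}$. The squared distance from $E$ to its counterpart in $\hat x$ is a polynomial in $R_1$, the entries of the $k$ matrices $Y^TD_j^2Y$, and $O(k^2)$ linear forms in $Y$. The same holds for $E'$. Express the invertibility of $\Theta$ by $\theta\det\Theta=1$ with a new variable $\theta$. Then (4.10) is a system of degree $O(k)$ in $O(k^3)$ functions of degree at most 2.

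By Lemma 4.1, Step 2 takes time $L^{O(k^3)}$ times a fixed polynomial in the length of its data. The same bound holds for the bit size of the solution, including $\theta$, and hence for the work in Step 3.

In Step 1 we have $e\le2k^2$, $s\le k^2$, $N=O(k^2\log^2(k/\varepsilon))$, and $\log(1/\eta')=O(\log(k/\varepsilon))$. By Theorem 4.5, the total time is at most
$$2^{O\left(k^2(k^2+\log(1/\varepsilon))^3\right)}L^{O(k^6)}\le2^{O(k^2\log^3(1/\varepsilon))}L^{O(k^8)}. \qquad\blacksquare$$
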